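\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{informal}{Theorem (informal version of Theorems~\ref{thm:main}--\ref{thm:lower})}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hl}{\widehat\ell}
\newcommand{\hg}{\widehat g}
\newcommand{\tg}{\widetilde g}
\newcommand{\Um}{U_{\mathrm m}}
\newcommand{\Up}{U_{\mathrm p}}
\newcommand{\Esc}{\textnormal{\textsc{Escrow}}}
\newcommand{\Escg}{\textnormal{\textsc{Escrow}}$_\gamma$}
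\newcommand{\Duet}{\textnormal{\textsc{Duet}}}

\title{Three Worlds for a One-Time Fee:\\ Expected and Pathwise Baseline Protection\\ in Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-bandit learner may be asked to keep up with a baseline, resist adversaries and exploit stochastic gaps. If the baseline selects every arm with probability at least $\delta$, the \Duet{} algorithm of Hu, Cai and Vlatakis-Gkaragkounis meets these demands with expected regrets $O(\log T)$, $O(\sqrt{T/\delta}\log^3T)$ and $O(\log^4T/(\delta\Delta))$. We give a horizon-free algorithm, \Esc{}, whose expected baseline regret is at most any prescribed $\epsilon>0$ and whose adversarial regret is $O(\sqrt{T\log T/\delta})$. Its stochastic regret is at most that of an unconstrained best-of-both-worlds learner, $O(\log T/\Delta)$, plus a fee that does not depend on $T$. A variant keeps baseline regret below $\epsilon$ at all times with high probability, and has stochastic regret $O(\log T\log\log T/\Delta)$. Lower bounds show that the fee, the adversarial rate of \Esc{} and the factor $\log\log T$ are necessary.
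\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner repeatedly picks a feasible subset of $d$ arms, such as a route or a slate. It pays the total loss of these arms and sees the loss of each. Regret to the best fixed action grows like $\sqrt T$ against an adversary \citep{abl} and like $\log T$ under i.i.d.\ losses \citep{kveton}. One algorithm can attain both rates \citep{zlw}.

Often a randomized \emph{baseline} is already in service, and the learner should never do much worse than it. \citet{duet} showed that this third demand is compatible with the other two when the baseline selects every arm with probability at least $\delta>0$. In their bounds, the cost of protection keeps growing. The allowed loss against the baseline increases with $T$, and the stochastic rate is multiplied by $\log^3T/\delta$. The protection also holds only in expectation. We therefore ask:

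\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\itshape Can a best-of-both-worlds learner pay for baseline protection only once?\\ What changes if protection must hold along the whole trajectory?}}
\end{center}

We work in their model. It assumes coverage, which they prove necessary, and an adversary who cannot see the current random draw.

\paragraph{Our contributions in the context of related work.}
We answer both questions, with upper and lower bounds.

\begin{informal}
Fix $\epsilon>0$. Without knowing the horizon, gap or regime, \Esc{} has expected regret (i)~at most $\epsilon$ to the baseline; (ii)~$O(\sqrt{T\log T/\delta})$ against adversaries; and (iii)~under i.i.d.\ losses with gap $\Delta$, at most that of its unconstrained learner plus $O\big(\frac1{\delta\Delta}\log\frac1{\delta\Delta\epsilon}\big)$. A fee of this order is necessary. If baseline regret must stay below $\epsilon$ at all times with high probability, the optimal stochastic regret has order $\log T\log\log T/\Delta$.
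\end{informal}

The first related line of work is baseline protection. \citet{evendar} obtained constant baseline regret with full information. \citet{muller} extended this to multi-armed bandits with a known horizon, with adversarial regret $\widetilde O(\sqrt T/\delta)$ and a lower bound of order $\sqrt{T/\delta}$. \citet{prudent} improved the upper bound to $\widetilde O(\sqrt{T/\delta})$. Neither bandit result has a gap-dependent rate. Such rates were added by \citet{compass} for experts and by \citet{duet} for semi-bandits. Theorem~\ref{thm:main} improves each of the three bounds in the main theorem of the latter paper; see Table~\ref{tab}. It also allows corrupted losses and, up to a square-root logarithm, gives the refined $m$-set rates that the paper leaves open.

The second line is best-of-both-worlds learning. Our unconstrained learner is a variant of the hybrid method of \citet{zlw}, analyzed by self-bounding \citep{zs}. \citet{ac} showed that high-probability adversarial guarantees, with polynomially small failure probability, cost essentially $\log^2T$ in stochastic regret. Our pathwise results concern a fixed failure probability and regret to the baseline. Finally, conservative bandits give time-uniform protection \citep{wu}, sometimes at a horizon-independent cost \citep{kaz}. Their constraint lets the loss against the baseline grow linearly in $T$.

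\begin{table}[t]
\centering\footnotesize\setlength{\tabcolsep}{3pt}
\caption{Orders of regret, with dependence on the action set, gap, $\epsilon$ and confidence level suppressed. The first two rows concern multi-armed bandits with a known horizon.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
&Baseline regret&Adversarial&Stochastic\\
\midrule
\citet{muller}&$1$, expected&$\widetilde O(\sqrt T/\delta)$&no fast rate\\
\citet{prudent}&$1$, expected&$\widetilde O(\sqrt{T/\delta})$&no fast rate\\
\Duet{} \citep{duet}&$\log T$, expected&$\sqrt{T/\delta}\,\log^3T$&$\log^4T/\delta$\\
\Esc{}&$\epsilon$, expected&$\sqrt{T\log T/\delta}$&$\log T+\log(e/\delta)/\delta$\\
\Escg{}&$\epsilon$, also at all times w.h.p.&$\sqrt{T\log T\log\log T/\delta}$&$\log T\log\log T$ as $T\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key idea and technical contributions: one fund, one debt}

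\Esc{} has two kinds of rounds. In a \emph{mixed} round it bets a small weight on a learner against the baseline, and it deposits surplus winnings in a \emph{fund}. In a \emph{pure} round it follows an unconstrained learner, whose estimated regret to the baseline is its \emph{debt}. Pure rounds are played whenever the fund covers the debt. Neither learner is ever restarted.

Mixed rounds therefore only have to earn the largest debt reached so far. Our main technical point is that, under a stochastic gap, the largest debt over an \emph{infinite} run has finite expectation (Lemma~\ref{lem:debt}). This makes the fee a one-time payment. For pathwise protection we add a confidence width to the debt, and cancel it by giving the pure learner a matching bonus. The width concerns the baseline as a whole, so the leading stochastic term depends on neither $d$ nor $\delta$.

Several ingredients are borrowed. The use of an entropy learner in mixed rounds, and of a hybrid learner with a monotone regret majorant in pure rounds, follows \citet{duet}. Exploring only when a budget permits is the principle of \citet{gs} and \citet{wu}. The bettor is a form of the Prod rule used by \citet{evendar} and \citet{sani}. Separating the size of a bet from its direction follows \citet{co} and \citet{hcl}. The pathwise variant draws on exploration bonuses \citep{exp3}, downward-biased estimates \citep{neu}, and the cancellation of confidence widths by \citet{zc}.

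\emph{Organization.} Section~\ref{sec:setting} gives the model, Section~\ref{sec:results} the algorithm and theorems, and Section~\ref{sec:why} the main argument. The appendices contain the regret analysis of the two learners, the pathwise variant and the lower bounds.

\section{Setting and objectives}\label{sec:setting}

\paragraph{Actions.}
Let $\cX\subseteq\{0,1\}^d$ have $N\ge2$ elements, and let $\cP=\operatorname{conv}(\cX)$. Arms that belong to every action cancel from all regrets, so we delete them. Put
\[
m=\max_{X\in\cX}\|X\|_1,\qquad r=\max_{X,X'\in\cX}\|X-X'\|_1\le\min\{d,2m\}.
\]

\paragraph{Protocol.}
On round $t$ the learner announces a distribution on $\cX$ with marginal $x_t\in\cP$. The environment picks $\ell_t\in[0,1]^d$. The learner then draws $X_t$ with a fresh seed and sees $\ell_{t,i}$ whenever $X_{t,i}=1$. Let $\cF_t$ contain all losses and seeds through round $t$, and write $\E_t=\E[\,\cdot\mid\cF_{t-1},\ell_t]$.

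\begin{assumption}[Non-anticipating losses]\label{a:na}
For every $t$, $\E_tX_t=x_t$.
\end{assumption}

Our marginals are always positive, so $\hl_{t,i}=X_{t,i}\ell_{t,i}/x_{t,i}$ satisfies $\E_t\hl_t=\ell_t$ and $\E_t\hl_{t,i}^2\le1/x_{t,i}$.

\paragraph{Baseline.}
The baseline is a known distribution on $\cX$, with marginal $c\in\cP$.

\begin{assumption}[Coverage]\label{a:cov}
$\delta:=\min_ic_i>0$.
\end{assumption}

\paragraph{Regret and objectives.}
For a fixed $x\in\cP$, define
\[
\cR_T(x)=\E\sum_{t\le T}\ip{x_t-x}{\ell_t},\qquad \cR_T=\sup_{x\in\cP}\cR_T(x),\qquad Z_T=\sum_{t\le T}\ip{x_t-c}{\ell_t}.
\]
We want $\cR_T$ to be small. \emph{Expected protection} bounds $\E Z_T=\cR_T(c)$, while \emph{pathwise protection} bounds $\sup_TZ_T$ with high probability.

\paragraph{Stochastic regime.}
The fast rates use one of the following conditions.

\begin{assumption}[I.i.d.\ losses with a gap]\label{a:iid}
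The losses are i.i.d.\ with mean $\bar\ell$ and independent of the learner's i.i.d.\ seeds. Some action $X^\star$ has $\Delta:=\min_{X\ne X^\star}\ip{X-X^\star}{\bar\ell}>0$.
\end{assumption}

\begin{assumption}[Corrupted gap]\label{a:cor}
There are $X^\star\in\cX$, $\Delta\in(0,r]$ and $\cF_{t-1}$-measurable $\kappa_t\ge0$ such that $\E[\ip{X-X^\star}{\ell_t}\mid\cF_{t-1}]\ge\Delta-\kappa_t$ for all $t$ and $X\ne X^\star$. We write $\kappa=\E\sum_{t\le T}\kappa_t$.
\end{assumption}

Assumption~\ref{a:iid} implies Assumption~\ref{a:cor} with $\kappa=0$. It also implies that $X^\star$ omits some arm, because losses are nonnegative.

\section{Our results}\label{sec:results}

\subsection{The \Esc{} scheme}

The inputs are $\cX$, the baseline and a tolerance $\epsilon\in(0,r]$. Put
\[
H=r\log(ed/r),\qquad K=\min\{d,r/\delta\},\qquad B=2r/\delta .
\]
Both $H$ and $K$ lie in $[r,d]$. Each component below numbers its own rounds $n=1,2,\dots$ and is paused on all other rounds.

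\paragraph{Two learners.}
Define
\[
f(z)=\sum_i(\sqrt{z_i}-z_i),\quad h(z)=-\sum_i\big[z_i\log z_i+(1-z_i)\log(1-z_i)\big],\quad \nu(z)=\sum_iz_i(1-z_i).
\]
Given vectors $y_1,y_2,\dots$, both learners use follow-the-regularized-leader (FTRL):
\begin{equation}\label{eq:ftrl}
z_n=\arg\min_{z\in\cP}\Big\{\sum_{j<n}\ip z{y_j}-a_nf(z)-\beta_nh(z)\Big\},\qquad
\beta_n=\frac1\rho\sqrt{1+\frac\rho H\sum_{j<n}\nu(z_j)} .
\end{equation}
The \emph{direction learner} has $a_n=0$ and $\rho=\delta/2$; we call its iterates $b_n$. The \emph{pure learner} has $a_n=\sqrt n$ and $\rho=1/2$. Its update rule does not involve the baseline.

\paragraph{The bettor.}
The bettor announces a weight $\alpha_n\in(0,1/2]$ and receives a number $\tg_n\in[-B_n,B_n]$, where $r\le B_1\le B_2\le\cdots$ are known. Let $V_n=\sum_{j\le n}\tg_j^2$, $R_k=2^kr$ and $I_k=\log(4^kr/\epsilon)$. The \emph{level} of round $n$ is the least $k\ge1$ such that
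\[
R_k\ge2B_n\qquad\text{and}\qquad R_k^2I_k\ge V_{n-1}.
\]
Levels never decrease. On entering level $k$, the bettor resets its capital to $w=\epsilon2^{-k-1}$. It announces $\alpha_n=w/R_k$ and computes $w^+=w+\alpha_n\tg_n\ge w/2$. It keeps $\min\{w^+,R_k/2\}$ as capital and deposits the rest.

\paragraph{One test, two kinds of rounds.}
\Esc{} starts with fund $F=0$ and debt $D=0$. Round $t$ proceeds as follows.
\begin{itemize}
\item \textbf{Pure round, if $F\ge D+r$.} Play $x_t=z_n$. Give $\hl_t$ to the pure learner, and add $\ip{z_n-c}{\hl_t}$ to $D$.
\item \textbf{Mixed round, otherwise.} Play $x_t=c+\alpha_n(b_n-c)$. Give $\hl_t$ to the direction learner. Give $\tg_n=\hg_n:=\ip{c-b_n}{\hl_t}$ to the bettor, with $B_n=B$, and add its deposit to $F$.
\end{itemize}
We write $F_t,D_t$ for the values after round $t$. A mixed round has $x_{t,i}\ge\delta/2$, so H\"older's inequality and Cauchy--Schwarz give
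\begin{equation}\label{eq:g}
|\hg_n|\le B,\qquad \E_t\hg_n^2\le\|c-b_n\|_1\sum_i\frac{|c_i-b_{n,i}|}{x_{t,i}}\le v_n:=B\|c-b_n\|_1\le B^2 .
\end{equation}

The variant \Escg{} also takes a failure probability $\gamma\in(0,1)$. It has the same learners, bettor and test, but uses the adjusted estimates and debt defined in Appendix~\ref{app:path}.

\subsection{Main guarantees}

Below, $C$ denotes a universal constant that may change from line to line. Let $\cR_T^{\mathrm{pure}}$ be the regret of the pure learner when it runs alone, with no baseline constraint. For real $n\ge1$, put
\[
\Lambda_n=\log\frac{edn}{\delta\epsilon\gamma},\qquad\text{with $\gamma=1$ for \Esc.}
\]

\begin{theorem}[Expected protection for a one-time fee]\label{thm:main}
Under Assumptions~\ref{a:na} and~\ref{a:cov}, \Esc{} satisfies the following for every $T\ge1$.
\begin{enumerate}
\item \textbf{Baseline protection.} $\cR_T(c)\le\epsilon$. Moreover, $\E Z_\tau\le\epsilon$ for every bounded stopping time $\tau$.
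\item \textbf{Adversarial learning.} $\cR_T\le Cr\sqrt{T\Lambda_T/\delta}$.
\item \textbf{Stochastic adaptivity.} Under Assumption~\ref{a:iid},
\[
\cR_T\le\cR_T^{\mathrm{pure}}+C\frac{r^2}{\delta\Delta}\log\frac{ed^2}{\delta\Delta\min\{\epsilon,1\}},\qquad
\cR_T^{\mathrm{pure}}\le C\frac{rd}\Delta\log(eT).
\]
\item \textbf{Corruption.} Under Assumption~\ref{a:cor}, $\cR_T\le C(\Phi+\sqrt{\Phi\kappa})$, where $\Phi=r^2\Lambda_T/(\delta\Delta)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Pathwise protection]\label{thm:path}
Let $\lambda_T=\log(e\Lambda_T/\gamma)$. Under Assumptions~\ref{a:na} and~\ref{a:cov}, \Escg{} satisfies the following.
\begin{enumerate}
\item With probability at least $1-\gamma$, $Z_t\le\epsilon$ for all $t\ge1$. Theorem~\ref{thm:main}(i) also holds.
\item Parts (ii) and (iv) of Theorem~\ref{thm:main} hold with $\lambda_T\Lambda_T$ in place of $\Lambda_T$.
\item Under Assumption~\ref{a:iid}, $\displaystyle\limsup_{T\to\infty}\frac{\cR_T}{\log T\log\log T}\le C\frac{r^2}\Delta$.
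\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\cX$ consist of two disjoint actions of size $m$, so that $d=r=2m$. Let the baseline play them with probabilities $1-\delta$ and $\delta\le1/4$, and let $0<\Delta\le m/6$. In (i) and (ii), consider any algorithm with $\cR_T(c)\le\epsilon$ for every $T$ and every non-anticipating environment.
\begin{enumerate}
\item If $\Gamma:=\log\frac{m^2}{\Delta\epsilon}\ge10$, then in some i.i.d.\ environment with gap $\Delta$,
\[
\cR_T\ge\frac{m^2\Gamma}{1024\,\delta\Delta}\qquad\text{for all }T\ge T_0:=\Big\lfloor\frac{m^2\Gamma}{128\,\delta\Delta^2}\Big\rfloor .
\]
\item If $\Gamma':=\log(m\sqrt{\delta T}/\epsilon)\in[10,3\delta T]$, then $\cR_T\ge\frac m{46}\sqrt{T\Gamma'/\delta}$ in some i.i.d.\ environment.
\item Suppose instead that $\Pr(\sup_tZ_t>\epsilon)\le\gamma<1$ in every non-anticipating environment. Then in some i.i.d.\ environment with gap $\Delta$,
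\[
\liminf_{T\to\infty}\frac{\cR_T}{\log T\log\log T}\ge\frac{(1-\gamma)m^2}{300\,\Delta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the guarantees]\leavevmode
\begin{enumerate}
\item \textbf{Comparison with \Duet.} Let $L\le m$ bound the loss of every action, and let $J_T=3+\lceil\log_2\frac{2mT}{L\delta}\rceil$. The baseline, adversarial and stochastic bounds of \citet[Theorem~1]{duet} have leading terms
\[
LJ_T,\qquad mJ_T^3\sqrt{T\log(eN)/\delta},\qquad \frac{m^2}{\delta\Delta}J_T^3\,[\log(eN)+\log(eT)].
\]
Take $\epsilon=\min\{L,r\}$. Since $r\le2m$ and $d\delta\le m$, we have $r^2\Lambda_T\le Cm^2J_T$. Parts (i), (ii) and (iv) of Theorem~\ref{thm:main} then give $L$, $Cm\sqrt{TJ_T/\delta}$ and $Cm^2J_T/(\delta\Delta)$. Part (iii) further reduces the coefficient of $\log T$ to $Cmd/\Delta$. This order is optimal in the worst case even without a baseline \citep{kveton}.
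\item \textbf{Tightness.} On the instances of Theorem~\ref{thm:lower}, the fee matches its lower bound up to a constant when $\epsilon\le1$ and $\Delta\epsilon\le\delta m^2$. If $\delta$ is below a universal constant, $\cR_{T_0}^{\mathrm{pure}}$ is then at most half of that lower bound, so the fee cannot be absorbed into it. The adversarial bounds match when $T\ge\delta^{-2}$. The coefficients of $\log T\log\log T$ match when $\gamma\le1/2$.
\item \textbf{Refined $m$-set rates.} For all subsets of size $m$ and the uniform baseline, $\delta=m/d$ and $r=2\min\{m,d-m\}$. The adversarial regret is $O(\sqrt{mdT\Lambda_T})$ for $m\le d/2$ and $O((d-m)\sqrt{T\Lambda_T})$ otherwise. These are the two regimes of \citet[Theorem~3]{zlw}, up to a factor $\sqrt{\Lambda_T}$.
\end{enumerate}
\end{remark}

\section{Why \Esc{} works}\label{sec:why}

We first show that the fund protects the baseline. We then bound the cost of mixed rounds by the largest debt, which gives the adversarial and corrupted rates. The last step bounds the debt uniformly in time. The kind of each round is known before it is played. Hence, in the expectation of a sum over rounds of one kind, any term may be replaced by its conditional mean. We write $\E_j$ for $\E_t$ at a component's $j$th round.

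\subsection{Deposits pay for baseline protection}\label{sec:safe}

\begin{lemma}[The bettor]\label{lem:bet}
Let $F$ be the total deposit after $n$ bets, and let $\bar I_n=\log(16nB_n^2/(r\epsilon))$. On every input sequence,
\[
\sum_{j\le n}\alpha_j\tg_j\ge F-\frac\epsilon2,\qquad
\sum_{j\le n}\tg_j\le2F+24\Big(B_n\bar I_n+\sqrt{V_n\bar I_n}\Big).
\]
\end{lemma}

\begin{proof}
Within a level, $\sum\alpha_j\tg_j$ equals the deposits plus the final capital minus the initial capital. Capital stays positive, and the initial capitals sum to at most $\epsilon/2$. This proves the first bound.

Consider a round of level $k$ with deposit $o$, in which capital moves from $w$ to $w'$. If $o>0$, then $w'=R_k/2$. Since $|\tg_j|\le R_k/2$,
\[
\frac{\tg_j}{R_k}-\frac{\tg_j^2}{R_k^2}\le\log\Big(1+\frac{\tg_j}{R_k}\Big)=\log\frac{w'+o}w\le\log\frac{w'}w+\frac{2o}{R_k}.
\]
Over the level, the terms $\log(w'/w)$ sum to at most $I_k$. The level condition at its last round gives $\sum\tg_j^2\le R_k^2I_k+R_k^2/4$. So the sum of $\tg_j$ over the level is at most twice its deposits plus $3R_kI_k$. Summing over levels gives $\sum_{j\le n}\tg_j\le2F+6R_kI_k$, where $k$ is now the level of round $n$.

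By minimality of $k$, either $R_k\le4B_n$, or $k\ge2$ and $R_k^2I_k\le8R_{k-1}^2I_{k-1}\le8V_n$. In both cases $R_k^2\le16nB_n^2$, so $I_k=\log(R_k^2/(r\epsilon))\le\bar I_n$. Therefore $R_kI_k\le\max\{4B_n\bar I_n,(8V_n\bar I_n)^{1/2}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
On a pure round,
\begin{equation}\label{eq:step}
\ip{z_n-c}{\hl_t}=\sum_iX_{t,i}\ell_{t,i}\Big(1-\frac{c_i}{z_{n,i}}\Big)\le\sum_iX_{t,i}(1-c_i)\le r .
\end{equation}
The test thus gives $D_t\le F_t$ after every pure round. Since $F$ never decreases, this holds for all $t$. A mixed round has $\ip{x_t-c}{\hl_t}=-\alpha_n\hg_n$, so Lemma~\ref{lem:bet} yields
\[
\sum_{s\le t}\ip{x_s-c}{\hl_s}\le D_t-F_t+\epsilon/2\le\epsilon .
\]
The left side differs from $Z_t$ by a martingale. Optional stopping finishes the proof.
\end{proof}

\subsection{Bounding the cost of mixed rounds by the debt}

Fix a reference action $X^\circ\in\cX$, which is used only in the analysis. The next lemma is proved in Appendix~\ref{app:ftrl}.

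\begin{lemma}[FTRL certificates]\label{lem:ftrl}
Suppose that the vectors given to the pure learner satisfy
\begin{equation}\label{eq:adm}
|y_{n,i}|\le1/z_{n,i},\qquad \E_ny_{n,i}^2\le2/z_{n,i},\qquad \sqrt{z_{n,i}}\,y_{n,i}\ge-\sqrt n/4,
\end{equation}
as $\hl_t$ does. For either learner, with iterates $z_j$, let $Q_n=\sum_{j\le n}\|z_j-X^\circ\|_1$. There are adapted $s_j\ge0$ such that, for all $n$,
\[
\max_{x\in\cP}\sum_{j\le n}\ip{z_j-x}{y_j}\le\Xi_n+\sum_{j\le n}s_j,\qquad \sum_{j\le n}\E_js_j\le\Xi_n .
\]
For the direction learner, $\Xi_n=C(H/\delta+\sqrt{HQ_n/\delta})$. For the pure learner, $\Xi_n=C(H+\sqrt{E_nQ_n})$, where $E_n=H+K\log(en)$. If the pure learner receives $\hl_t$, then also $s_j\le4r$.
\end{lemma}

Fix $T$ and $x\in\cP$. Let $n_T\ge1$ be the number of mixed rounds through $T$. With sums over rounds through $T$, define
\begin{gather*}
\mathsf b=\E\sum_{\rm mixed}\ip{b_n-x}{\ell_t},\qquad
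\mathsf c=\E\sum_{\rm mixed}\ip{c-x}{\ell_t},\qquad
\mathsf z=\E\sum_{\rm pure}\ip{z_n-x}{\ell_t},\\
S=\E\sum_{\rm mixed}\big(\|b_n-X^\circ\|_1+\|c-X^\circ\|_1\big),\qquad
Q=\E\sum_{\rm pure}\|z_n-X^\circ\|_1,\qquad
\mathsf D=\E\max_{0\le t\le T}D_t .
\end{gather*}
Set $\lambda=1$ for \Esc{} and $\lambda=\lambda_T$ for \Escg{}, and put
\[
\Um=\lambda r\Lambda_{\E n_T}/\delta,\qquad \Up=H+(K+\lambda r)\log(eT).
\]

\begin{lemma}[From debt to total regret]\label{lem:transfer}
Both algorithms satisfy
\begin{align}
\cR_T(x)&\le\mathsf z+\mathsf c+\epsilon,\label{eq:t1}\\
\max\{\mathsf b,\mathsf c\}&\le2\mathsf D+C\big(\Um+\sqrt{\Um S}\big),\label{eq:t2}\\
\max\{\mathsf z,\mathsf D\}&\le C\big(\Up+\sqrt{\Up Q}\big).\label{eq:t3}
\end{align}
\end{lemma}

\begin{proof}
We treat \Esc{} here and \Escg{} in Appendix~\ref{app:path}. By unbiasedness, $\cR_T(x)=\mathsf z+\mathsf c-\E\sum\alpha_n\hg_n$, so Lemma~\ref{lem:bet} gives \eqref{eq:t1}.

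The majorant $\Xi_n+\sum_{j\le n}s_j$ of the pure learner is nonnegative and nondecreasing. Its value at time $T$ therefore bounds every earlier debt, as well as the estimated regret to $x$. Its expectation is at most twice that of $\Xi$ at time $T$. Jensen's inequality gives \eqref{eq:t3}.

In the same way, $\mathsf b\le C(\Um+\sqrt{\Um S})$, because $H\le r\Lambda_1$. Next, $\mathsf c=\mathsf b+\E\sum\hg_n$. Just before the last mixed round we have $F<D+r$, and one deposit is at most $B$. Hence $\E F_T\le\mathsf D+r+B$. By \eqref{eq:g}, $\E V_{n_T}\le\E\sum v_n\le BS$. By concavity, $\E\bar I_{n_T}\le C\Lambda_{\E n_T}$. The second bound of Lemma~\ref{lem:bet} and Cauchy--Schwarz now give \eqref{eq:t2}.
\end{proof}

\subsection{Self-bounding gives the adversarial and corrupted rates}\label{sec:self}

Put $W=S+Q$ and $U=\Um+\Up$. Since $K\le r/\delta$, we have $U\le C\lambda r\Lambda_T/\delta$. By Lemma~\ref{lem:transfer}, for every comparator $x$,
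\begin{equation}\label{eq:master}
\max\{\cR_T(x),\mathsf b,\mathsf c,\mathsf z\}\le C\big(U+\sqrt{UW}\big).
\end{equation}
We always have $W\le2rT$ and $\cR_T\le rT$. Treating the cases $U\le rT$ and $U>rT$ separately gives $\cR_T\le C\sqrt{UrT}$. This is the adversarial bound for both algorithms.

Under Assumption~\ref{a:cor}, take $X^\circ=X^\star$. Any distribution with marginal $z$ puts mass at least $\|z-X^\star\|_1/r$ on actions other than $X^\star$. So every $\cF_{t-1}$-measurable $z\in\cP$ satisfies
\begin{equation}\label{eq:gap}
\E[\ip{z-X^\star}{\ell_t}\mid\cF_{t-1}]\ge\frac\Delta r\|z-X^\star\|_1-\kappa_t .
\end{equation}
With $x=X^\star$, this gives $\frac\Delta rW\le\mathsf b+\mathsf c+\mathsf z+2\kappa\le C(U+\sqrt{UW})+2\kappa$. Solving for $W$, using $\Delta\le r$, and substituting in \eqref{eq:master}, we obtain
\begin{equation}\label{eq:solved}
W\le C\frac r\Delta\Big(\frac{rU}\Delta+\kappa\Big),\qquad \cR_T\le C\Big(\frac{rU}\Delta+\sqrt{\frac{rU\kappa}\Delta}\Big).
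\end{equation}
This proves Theorem~\ref{thm:main}(iv) and completes Theorem~\ref{thm:path}(ii).

Under Assumption~\ref{a:iid}, $X^\star$ omits an arm, so $\|c-X^\star\|_1\ge\delta$ and
\begin{equation}\label{eq:count}
\E n_T\le S/\delta .
\end{equation}
For \Escg{} on a fixed instance, \eqref{eq:solved} and \eqref{eq:count} give $\E n_T=O(\log^2T)$. Thus $\Um=O((\log\log T)^2)$, while $\Up=(1+o(1))\,r\log T\log\log T$. Applying \eqref{eq:solved} again proves Theorem~\ref{thm:path}(iii).

\subsection{Under a gap, the debt stays bounded}

Let Assumption~\ref{a:iid} hold, and run the pure learner alone forever, with $X^\circ=X^\star$. Lemma~\ref{lem:ftrl} and \eqref{eq:gap} give $\frac\Delta r\E Q_n\le\cR_n^{\mathrm{pure}}\le2\E\Xi_n\le C(H+\sqrt{E_n\E Q_n})$. Hence
\begin{equation}\label{eq:alone}
\E Q_n\le C\frac{r^2}{\Delta^2}E_n,\qquad \cR_n^{\mathrm{pure}}\le2\E\Xi_n\le C\frac r\Delta E_n\le C\frac{rd}\Delta\log(en).
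\end{equation}
This already bounds the expected largest debt by $O(\log n)$. To do better, we show that a positive debt at a late time $n$ forces order $\sqrt n$ worth of suboptimal play, which \eqref{eq:alone} makes unlikely.

\begin{lemma}[Bounded debt]\label{lem:debt}
In this run, let $D_n=\sum_{j\le n}\ip{z_j-c}{\hl_j}$ and $\chi=ed^2/(\delta\Delta)$. Then
\[
\E\sup_{n\ge0}D_n\le C\frac{rK}\Delta\log\chi .
\]
\end{lemma}

\begin{proof}
Since $\Delta\le r\le d$, both $ed/\delta$ and $r/\Delta$ are at most $\chi$.

\emph{Step 1: separate the baseline's empirical excess loss.} Let $G_n=\max_{x\in\cP}\sum_{j\le n}\ip{c-x}{\hl_j}\ge0$ and $M=\sup_{n\ge0}\sum_{j\le n}(s_j-2\E_js_j)$. We have $0\le s_j\le4r$, and $e^u\le1+2u$ on $[0,1]$. So $\exp\{\sum_{j\le n}(s_j-2\E_js_j)/(4r)\}$ is a supermartingale, and Ville's inequality gives $\E M\le4r$. The learner's empirical regret equals $D_n+G_n$, so Lemma~\ref{lem:ftrl} gives
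\begin{equation}\label{eq:DG}
D_n\le M+3\Xi_n-G_n .
\end{equation}

\emph{Step 2: a small $G_n$ forces exploration.} Let $z=z_{n+1}$, which lies in $(0,1)^d$ by Appendix~\ref{app:ftrl}. First-order optimality in \eqref{eq:ftrl}, in the direction $c-z$, gives
\[
G_n\ge\sum_{j\le n}\ip{c-z}{\hl_j}\ge\sqrt{n+1}\,\ip{\nabla f(z)}{c-z}+\beta_{n+1}\ip{\nabla h(z)}{c-z}.
\]
By direct calculation, $\ip{\nabla f(z)}{c-z}\ge\sum_ic_i/(2\sqrt{z_i})-3d/2$. By concavity, $\ip{\nabla h(z)}{c-z}\ge h(c)-h(z)\ge-d$. Also $\beta_{n+1}\le2\sqrt{n+1}$, since $\nu\le r\le H$ on $\cP$. If $G_n\le\sqrt{n+1}$, it follows that $c_i/(2\sqrt{z_i})\le5d$ for each $i$. Thus all coordinates of $z$ are at least $\zeta:=(\delta/(10d))^2$. Because $X^\star$ omits an arm,
\begin{equation}\label{eq:explore}
G_n\le\sqrt{n+1}\quad\Longrightarrow\quad\|z_{n+1}-X^\star\|_1\ge\zeta\quad\text{and}\quad G_{n+1}\le G_n+r/\zeta .
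\end{equation}

\emph{Step 3: the exploration lasts.} We claim that for all $n\ge1$,
\begin{equation}\label{eq:GQ}
G_n\ge\sqrt n-rQ_{2n}/\zeta^2 .
\end{equation}
Let $j\ge0$ be the first index with $G_{n+j}>\sqrt n$, possibly infinite. If $j\le n$, then \eqref{eq:explore} gives $Q_{2n}\ge j\zeta$ and $G_n\ge\sqrt n-jr/\zeta$, which imply the claim. If $j>n$, then $Q_{2n}\ge n\zeta$, and the right side of \eqref{eq:GQ} is nonpositive.

\emph{Step 4: sum over dyadic blocks.} For an integer $k\ge1$, put $Y_k=E_{2k}+Q_{4k}$. Then $E_{2k}\le3\chi\log(ek)$, and $\E Y_k\le C\chi^3\log(ek)$ by \eqref{eq:alone}. For $k\le n\le2k$, we have $\Xi_n\le C\sqrt{E_{2k}Y_k}\le CY_k$. If $D_n>M$ for such an $n$, then \eqref{eq:DG}, \eqref{eq:GQ} and $r/\zeta^2\le10^4\chi^5$ imply $\sqrt k\le C\chi^5Y_k$. The indicator of this event is at most $(C\chi^5Y_k/\sqrt k)^{1/2}$. Therefore
\[
\E\max_{k\le n\le2k}[D_n-M]_+\le C\sqrt{E_{2k}}\,\chi^{5/2}k^{-1/4}\,\E Y_k\le C\chi^6k^{-1/4}\log^{3/2}(ek)\le C\chi^6k^{-1/5}.
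\]
Let $k_0=\lceil\chi^{30}\rceil$. Over $k=k_0,2k_0,4k_0,\dots$, these bounds sum to at most $C$. For $n\le k_0$, \eqref{eq:DG} gives $D_n\le M+3\Xi_{k_0}$. Hence $\E\sup_nD_n\le4r+3\E\Xi_{k_0}+C$. Finally apply \eqref{eq:alone}, with $E_{k_0}\le CK\log\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $x=X^\circ=X^\star$. Draw the losses and seeds of pure rounds from one i.i.d.\ sequence, and those of mixed rounds from an independent copy. The kind of each round is determined by the past, so the law of the interaction is unchanged. The pure rounds now form an initial segment of the run above. Each round of that run has nonnegative conditional mean regret. Thus $\mathsf z\le\cR_T^{\mathrm{pure}}$, and Lemma~\ref{lem:debt} gives $\mathsf D\le C\frac{r^2}{\delta\Delta}\log\chi$.

By \eqref{eq:gap} and \eqref{eq:t2}, $\frac\Delta rS\le\mathsf b+\mathsf c\le4\mathsf D+C(\Um+\sqrt{\Um S})$. Write $\Lambda=\Lambda_{\E n_T}\ge1$. Solving for $S$ and substituting in \eqref{eq:t2} gives
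\[
\max\Big\{\frac\Delta rS,\ \mathsf c\Big\}\le C\Big(\frac r\Delta\Um+\mathsf D\Big)\le C\frac{r^2}{\delta\Delta}(\Lambda+\log\chi).
\]
In particular, $S\le C\chi^3\Lambda$. With $\chi'=\chi/\min\{\epsilon,1\}$, \eqref{eq:count} yields
\[
e^\Lambda\le\chi'S/\delta\le C(\chi')^5\Lambda\le C(\chi')^5e^{\Lambda/2}.
\]
So $\Lambda\le C\log\chi'$ for every $T$. The result follows from \eqref{eq:t1}, \eqref{eq:alone} and $\epsilon\le r\le r^2/\Delta$.
\end{proof}

\section{Discussion}

Under stochastic losses, expected baseline protection costs an additive constant, while pathwise protection costs a factor $\log\log T$. In both cases coverage disappears from the leading term. The algorithms keep no weights on individual actions. Each round solves one convex program over $\cP\subseteq\mathbb R^d$ and writes the played marginal as a mixture of at most $d+1$ actions. We assume that these operations are exact.

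The pathwise guarantee concerns $Z_t$, which uses realized losses and announced marginals. It cannot extend to $\sum_t\ip{X_t-c}{\ell_t}$, which can fluctuate at scale $\sqrt T$ even for the baseline itself. The lower bounds are worst-case statements about one family of action sets, and they use protection against adaptive adversaries.

\paragraph{Future work.}
Our fast rates still need a unique optimal action. We also do not know whether the extra factor $\sqrt{\log\log T}$ in the adversarial regret of \Escg{} is necessary.

\begin{thebibliography}{99}\small
\bibitem[Audibert et al.(2014)]{abl} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Auer et al.(2002)]{exp3} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
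\bibitem[Auer and Chiang(2016)]{ac} P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
\bibitem[Bercu and Touati(2008)]{bt} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability}, 2008.
\bibitem[Cutkosky and Orabona(2018)]{co} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Even-Dar et al.(2008)]{evendar} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 2008.
\bibitem[Ganzfried and Sandholm(2015)]{gs} S. Ganzfried and T. Sandholm. Safe opponent exploitation. \emph{ACM Transactions on Economics and Computation}, 2015.
\bibitem[van der Hoeven et al.(2020)]{hcl} D. van der Hoeven, A. Cutkosky and H. Luo. Comparator-adaptive convex bandits. \emph{NeurIPS}, 2020.
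\bibitem[Howard et al.(2021)]{howard} S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 2021.
\bibitem[Hu et al.(2026a)]{compass} T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Learning safely without knowing the world: COMPASS-Hedge. arXiv:2603.22348, 2026.
\bibitem[Hu et al.(2026b)]{prudent} T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
\bibitem[Hu et al.(2026c)]{duet} T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: Baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026.
\bibitem[Kazerouni et al.(2017)]{kaz} A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori and B. Van Roy. Conservative contextual linear bandits. \emph{NeurIPS}, 2017.
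\bibitem[Kveton et al.(2015)]{kveton} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015.
\bibitem[M\"uller et al.(2025)]{muller} A. M\"uller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher. Best of both worlds: Regret minimization versus minimax play. \emph{ICML}, 2025.
\bibitem[Neu(2015)]{neu} G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem[Sani et al.(2014)]{sani} A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. \emph{NeurIPS}, 2014.
\bibitem[Wu et al.(2016)]{wu} Y. Wu, R. Shariff, T. Lattimore and C. Szepesv\'ari. Conservative bandits. \emph{ICML}, 2016.
\bibitem[Zhang and Cutkosky(2022)]{zc} J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. \emph{NeurIPS}, 2022.
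\bibitem[Zimmert et al.(2019)]{zlw} J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \emph{ICML}, 2019.
\bibitem[Zimmert and Seldin(2021)]{zs} J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{JMLR}, 2021.
\end{thebibliography}

\appendix

\section{Proof of the FTRL certificates}\label{app:ftrl}

\noindent\textbf{Role.} Lemma~\ref{lem:ftrl} bounds the empirical regret of both learners at all times.
\textbf{Proof idea.} We use the usual split into penalty and stability. Both regularizers vanish on $\{0,1\}^d$, so actions may have different sizes.

\paragraph{Step 1: preliminaries.}
For $z\in\cP$, put $q=\|z-X^\circ\|_1\le r$. Then
\begin{equation}\label{eq:facts}
\nu(z)\le q,\qquad 0\le h(z)\le H,\qquad 0\le f(z)\le2\sqrt{Kq}.
\end{equation}
The first bound holds coordinatewise. For the second, the $i$th term of $h$ is at most $u_i\log(e/u_i)$, where $u_i=|z_i-X_i^\circ|$. Jensen's inequality then gives $h(z)\le q\log(ed/q)\le H$. For the third, $X^\circ$ omits at most $K$ arms, since each contributes at least $\delta$ to $\|c-X^\circ\|_1\le r$. These arms contribute at most $\sqrt{Kq}$ to $f$. The others contribute at most $q/2\le\sqrt{Kq}$, since $\sqrt{z_i}-z_i\le(1-z_i)/2$.

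The average of all actions lies in $(0,1)^d$. If $z\in\cP$ has a coordinate in $\{0,1\}$, a step of size $u$ towards that average increases $h$ by order $u\log(1/u)$. The other terms of \eqref{eq:ftrl} worsen by $O(u)$. Hence the minimizer lies in $(0,1)^d$, and it is unique by strict convexity.

\paragraph{Step 2: the decomposition.}
Let $\Psi_n=-a_nf-\beta_nh\le0$, with $a_0=\beta_0=0$. Let $\mathcal D_n(w,z)$ be the Bregman divergence of one coordinate of $\Psi_n$. Define
\[
s_{n,i}=\sup_{w\in[0,1]}\{(z_{n,i}-w)y_{n,i}-\mathcal D_n(w,z_{n,i})\}\ge0,\qquad s_n=\sum_is_{n,i}.
\]
Let $O_n$ be the objective in \eqref{eq:ftrl}. Put $M_n=\min_{z\in\cP}\{O_n(z)+\ip z{y_n}\}$ and $M_0=0$. First-order optimality gives $O_n(z)\ge O_n(z_n)+\sum_i\mathcal D_n(z_i,z_{n,i})$ on $\cP$. Therefore
\[
M_n\ge O_n(z_n)+\ip{z_n}{y_n}-s_n\ge M_{n-1}+(\Psi_n-\Psi_{n-1})(z_n)+\ip{z_n}{y_n}-s_n .
\]
Also $M_n\le\sum_{j\le n}\ip x{y_j}$ for every $x\in\cP$. Summing and using $h\le H$ gives
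\begin{equation}\label{eq:decomp}
\sum_{j\le n}\ip{z_j-x}{y_j}\le\beta_nH+\sum_{j\le n}(a_j-a_{j-1})f(z_j)+\sum_{j\le n}s_j .
\end{equation}
Put $\Sigma_n=\sum_{j\le n}\nu(z_j)\le Q_n$. Since $\rho\nu\le H$, we have $\rho\beta_j\ge\sqrt{\rho\Sigma_j/H}$. Hence
\begin{equation}\label{eq:beta}
\beta_nH\le H/\rho+\sqrt{HQ_n/\rho},\qquad \sum_{j\le n}\frac{\nu(z_j)}{\rho\beta_j}\le2\sqrt{HQ_n/\rho}.
\end{equation}

\paragraph{Step 3: stability of one coordinate.}
Dropping indices, $\mathcal D(w,z)=\beta\,\mathrm{kl}(w,z)+a(\sqrt w-\sqrt z)^2/(2\sqrt z)$, where $\mathrm{kl}$ is the binary relative entropy. Keep only the first term, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives
\begin{equation}\label{eq:s1}
s\le\beta\log\big(ze^{(z-1)y/\beta}+(1-z)e^{zy/\beta}\big)\le z(1-z)y^2/\beta\qquad\text{if }|y|\le\beta .
\end{equation}
Alternatively, keep only the second term and maximize the resulting quadratic in $\sqrt w$. This gives
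\begin{equation}\label{eq:s2}
s\le\frac{2z^{3/2}y^2}{a+2\sqrt z\,y}\le\frac{4z^{3/2}y^2}a\qquad\text{if }a>0\text{ and }\sqrt z\,y\ge-a/4 .
\end{equation}

\paragraph{Step 4: the two learners.}
For the direction learner, $|y_{n,i}|\le1/\rho\le\beta_n$ and $\E_ny_{n,i}^2\le1/\rho$. So \eqref{eq:s1} gives $\E_ns_n\le\nu(z_n)/(\rho\beta_n)$. Its claim follows from \eqref{eq:decomp} and \eqref{eq:beta}.

For the pure learner, first suppose $z_{n,i}\ge1/2$. Then \eqref{eq:adm} gives $|y_{n,i}|\le2\le\beta_n$, so $s_{n,i}\le4z_{n,i}(1-z_{n,i})/\beta_n$. If $z_{n,i}<1/2$, then \eqref{eq:adm} and \eqref{eq:s2} give $\E_ns_{n,i}\le8\sqrt{z_{n,i}/n}\le32(\sqrt{z_{n,i}}-z_{n,i})/\sqrt n$. Thus
\[
\E_ns_n\le\frac{2\nu(z_n)}{\rho\beta_n}+\frac{32f(z_n)}{\sqrt n}.
\]
Moreover $a_n-a_{n-1}\le1/\sqrt n$, and $\sum_{j\le n}f(z_j)/\sqrt j\le2\sqrt{KQ_n\log(en)}$ by \eqref{eq:facts} and Cauchy--Schwarz. The claim again follows from \eqref{eq:decomp} and \eqref{eq:beta}.

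Finally, let $y_n=\hl_t$. A coordinate with $z_{n,i}<1/2$ has $s_{n,i}\le z_{n,i}y_{n,i}\le X_{t,i}\le2|X_{t,i}-z_{n,i}|$. Hence $s_n\le2\|X_t-z_n\|_1+2\nu(z_n)\le4r$.\qed

\section{Pathwise protection}\label{app:path}

For $A\ge1$, define
\[
l(A)=\log(2/\gamma)+2\log(2+\log A),\qquad u(A)=2\sqrt{A\,l(A)},\qquad \theta(A)=4\sqrt{l(A)/A}.
\]
We have $l(A)>2$ and $0\le A\,l'(A)\le1$. So $\theta$ is decreasing, and $u'(A)\le2\sqrt{l(A)/A}$.

\begin{lemma}[Time-uniform confidence width]\label{lem:lil}
Let $\xi_t$ be adapted and square-integrable, with $\E_t\xi_t=0$. Let $\sigma_t\ge\xi_t^2+\E_t\xi_t^2$, and put $A_n=A_0+\sum_{t\le n}\sigma_t$ for a constant $A_0\ge1$. With probability at least $1-\gamma/2$,
\[
\sum_{t\le n}\xi_t\le u(A_0)+\sum_{t\le n}\theta(A_t)\sigma_t\qquad\text{for all }n.
\]
\end{lemma}

\noindent\textbf{Role.} The lemma converts estimated gains and debts into true ones.
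\textbf{Proof idea.} This is the standard stitching argument \citep{howard}, applied to the supermartingale of \citet{bt}.

\begin{proof}
For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence $\exp\{\eta\sum\xi_t-\frac{\eta^2}2\sum(\xi_t^2+\E_t\xi_t^2)\}$ is a supermartingale for each $\eta$. For $k\ge0$, take $l_k=\log(2(k+1)(k+2)/\gamma)$ and $\eta_k=2^{-k}\sqrt{l_k}$. By Ville's inequality and a union bound, with probability at least $1-\gamma/2$ we have $\sum_{t\le n}\xi_t\le l_k/\eta_k+\eta_kA_n/2$ for all $n$ and $k$. When $4^k\le A_n<4^{k+1}$, the right side is at most $2\sqrt{l_kA_n}\le u(A_n)$. Finally,
\[
u(A_t)-u(A_{t-1})\le4\sqrt{l(A_t)}\,\big(\sqrt{A_t}-\sqrt{A_{t-1}}\big)\le\theta(A_t)\sigma_t .\qedhere
\]
\end{proof}

\subsection{Definition of \Escg}

\paragraph{Mixed rounds.}
Let $\omega=\epsilon/(2u(1))$ and $A_0'=1$. With $v_n$ from \eqref{eq:g}, set
\[
\sigma_n'=2\alpha_n^2(\hg_n^2+v_n)/\omega^2,\qquad A_n'=A_{n-1}'+\sigma_n',\qquad \pi_n'=\omega\,\theta(A_n')\,\sigma_n'/\alpha_n .
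\]
The bettor receives $\tg_n=\hg_n-\pi_n'$. The direction learner still receives $\hl_t$. By \eqref{eq:g}, $A_n'\le\bar A_n:=1+nB^2/\omega^2$. Also
\begin{equation}\label{eq:prem}
\pi_n'=4\sqrt{2\,l(A_n')(\hg_n^2+v_n)}\,\sqrt{\sigma_n'/A_n'} .
\end{equation}
So $B_n=9B\sqrt{l(\bar A_n)}$ is a valid range for the bettor.

\paragraph{Pure rounds.}
Let $A_0$ solve $\theta(A_0)=1/18$. Then $A_0=72^2l(A_0)\le C\log(e/\gamma)$. The debt starts at $D_0=r\,u(A_0)=144\,r\,l(A_0)$. On the $n$th pure round, write $z,X,\ell$ for $z_n,X_t,\ell_t$, and set
\begin{gather*}
\bar z_i=\max\Big\{z_i,\ \frac1{2n},\ 9\theta(A_{n-1})c_i\Big\},\qquad \widetilde\ell_i=\frac{X_i\ell_i}{\bar z_i},\qquad e_i=|X_i-z_i|+2z_i(1-z_i),\\
\sigma_n=\frac1r\sum_ie_i\Big(1+\frac{c_i^2}{\bar z_i^2}\Big),\qquad A_n=A_{n-1}+\sigma_n,\qquad \pi_i=\theta(A_n)\frac{e_ic_i}{\bar z_i^2}.
\end{gather*}
The pure learner receives $y_n=\widetilde\ell-\pi$. The amount added to the debt is
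\begin{equation}\label{eq:charge}
\ip X\ell-\ip c{\widetilde\ell}+r\,\theta(A_n)\sigma_n .
\end{equation}
All these quantities are observable. Since $\E_t|X_i-z_i|=2z_i(1-z_i)$, we have $e_i\le3/2$, $\sum_ie_i\le2r$ and $\E_te_i=4z_i(1-z_i)$.

The definition of $\bar z_i$ gives $0\le\pi_i\le e_i/(9\bar z_i)\le1/(6\bar z_i)$. Therefore
\[
|y_{n,i}|\le\frac1{z_i},\qquad \E_ty_{n,i}^2\le\frac1{z_i}+\frac6{81z_i},\qquad \sqrt{z_i}\,y_{n,i}\ge-\frac1{6\sqrt{\bar z_i}}\ge-\frac{\sqrt{2n}}6 .
\]
So \eqref{eq:adm} holds, and Lemma~\ref{lem:ftrl} applies.

\subsection{Proof of Theorem~\ref{thm:path}(i)}

On mixed rounds, let $g_n=\E_t\hg_n=\ip{c-b_n}{\ell_t}$ and $\xi_n'=\alpha_n(\hg_n-g_n)/\omega$. Since $g_n^2\le v_n$,
\[
(\hg_n-g_n)^2+\E_t(\hg_n-g_n)^2\le2\hg_n^2+g_n^2+v_n\le2(\hg_n^2+v_n).
\]
Lemma~\ref{lem:lil} thus applies to $(\xi',\sigma')$, extended by zero on pure rounds. On its event, Lemma~\ref{lem:bet} gives, at every time $t$,
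\begin{equation}\label{eq:truegain}
\sum_{\rm mixed}\alpha_ng_n\ge\sum_{\rm mixed}\alpha_n\tg_n-\omega u(1)\ge F_t-\epsilon .
\end{equation}

On pure rounds, let $\xi_n=\frac1r\sum_i\ell_i(X_i-z_i)(c_i/\bar z_i-1)$, which has conditional mean zero. Cauchy--Schwarz and $\|X-z\|_1\le r$ give $\xi_n^2\le\frac1r\sum_i|X_i-z_i|(1+c_i^2/\bar z_i^2)$. So Lemma~\ref{lem:lil} applies to $(\xi,\sigma)$ as well. Since $z_i\le\bar z_i$,
\[
\ip{z-c}\ell\le\ip X\ell-\ip c{\widetilde\ell}+r\xi_n .
\]
By \eqref{eq:charge} and the choice of $D_0$, on the event of the lemma the true baseline regret of the pure rounds through any time $t$ is at most $D_t$. One more round adds at most $r$ to this regret, and it is played only if $D_t+r\le F_t$. Hence the true baseline regret of the pure rounds never exceeds the fund. Together with \eqref{eq:truegain}, this gives $Z_t\le\epsilon$ for all $t$, with probability at least $1-\gamma$.

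For the expected guarantee, note that \eqref{eq:charge} is at least $\ip{z-c}{\hl_t}$. By \eqref{eq:step} and the same argument, the estimated baseline regret of the pure rounds never exceeds the fund, on every path. Since $\hg_n\ge\tg_n$, the proof in Section~\ref{sec:safe} applies.\qed

\subsection{Proof of Lemma~\ref{lem:transfer} for \Escg}

Inequality \eqref{eq:t1} follows as before, because $\hg_n\ge\tg_n$.

\paragraph{Mixed rounds.}
For $n\le T$, we have $\log\bar A_n\le C\Lambda_n$, $l(\bar A_n)\le C\lambda$ and $\bar I_n\le C\Lambda_n$. Also $\sum_{j\le n}\sigma_j'/A_j'\le\log A_n'$. So \eqref{eq:prem} and Cauchy--Schwarz give
\[
V_n\le C\lambda\sum_{j\le n}(\hg_j^2+v_j),\qquad \sum_{j\le n}\pi_j'\le C\Big(\lambda\Lambda_n\sum_{j\le n}(\hg_j^2+v_j)\Big)^{1/2}.
\]
By \eqref{eq:g}, $\E\sum_{j\le n_T}(\hg_j^2+v_j)\le2BS$. One deposit is still at most $B$, so $\E F_T\le\mathsf D+r+B$. The bound on $\mathsf b$ is unchanged. Now write $\mathsf c=\mathsf b+\E\sum(\tg_n+\pi_n')$. Lemma~\ref{lem:bet}, $B_n\le CB\sqrt\lambda$ and Cauchy--Schwarz give \eqref{eq:t2}.

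\paragraph{Pure rounds.}
Define the nonnegative quantities
\[
\phi_n=\sum_iX_i\ell_i\Big(1-\frac{z_i}{\bar z_i}\Big),\qquad \phi_n'=\theta(A_n)\sum_ie_i\Big(1+\frac{z_ic_i}{\bar z_i^2}\Big).
\]
Then $\ip z{y_n}+\phi_n+\phi_n'=\ip X\ell+\theta(A_n)\sum_ie_i$. Hence \eqref{eq:charge} equals $\ip{z-c}{y_n}+\phi_n+\phi_n'$. Since $y_n\le\hl_t$ coordinatewise, we also have $\ip{z-x}{\hl_t}\le\ip{z-x}{y_n}+\phi_n+\phi_n'$. By Lemma~\ref{lem:ftrl} and $D_0\le Cr\lambda$, it remains to show that
\begin{equation}\label{eq:phi}
\E\sum(\phi_n+\phi_n')\le C\big(\Up+\sqrt{\Up Q}\big).
\end{equation}

We have $\sigma_n\le2+2\max_ic_i^2/\bar z_i^2$. The two floors in $\bar z_i$ therefore give $\sigma_n\le10n^2$ and $\sigma_n\le2+A_{n-1}/648\le A_{n-1}$. Consequently, through time $T$,
\begin{equation}\label{eq:clock}
l(A_n)\le C\lambda,\qquad \sum\frac{\sigma_n}{A_{n-1}}\le2\sum\frac{\sigma_n}{A_n}\le2\log(1+10T^3).
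\end{equation}

By Cauchy--Schwarz over the arms,
\[
\phi_n'\le\theta(A_n)\sum_ie_i\Big(1+\frac{c_i}{\bar z_i}\Big)\le\theta(A_n)\Big(2r\sigma_n\sum_ie_i\Big)^{1/2}\le C\Big(\lambda r\,\frac{\sigma_n}{A_n}\sum_ie_i\Big)^{1/2}.
\]
Since $\E_t\sum_ie_i=4\nu(z)$, Cauchy--Schwarz over the rounds and \eqref{eq:clock} give $\E\sum\phi_n'\le C\sqrt{\lambda r\log(eT)\,Q}$.

The term $\phi_n$ is at most the number of selected arms with $\bar z_i>z_i$. Both floors are at most $1/2$, so each such arm has $z_i<1/2$. We count these arms in two groups.
\begin{itemize}
\item Arms with $\bar z_i=1/(2n)$. Their conditional expected number is at most $\sum_{i:z_i<1/(2n)}z_i\le4f(z)/\sqrt n$. By \eqref{eq:facts}, their expected total is at most $C\sqrt{K\log(eT)\,Q}$.
\item Arms with $\bar z_i=9\theta(A_{n-1})c_i$. Each has $e_i\ge1/2$, so it contributes at least $A_{n-1}/(2592\,r\,l(A_{n-1}))$ to $\sigma_n$. By \eqref{eq:clock}, their total is at most $Cr\lambda\log(eT)$.
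\end{itemize}
These three bounds prove \eqref{eq:phi}, and hence \eqref{eq:t3}.\qed

\section{Proof of the lower bounds}

We use a block version of the two-action instance of \citet{muller}. Every arm of the first action has loss $1/2$. All arms of the second action share a loss $Y_t\in\{0,1\}$. Let $p_t$ be the announced probability of the second action, so that
\[
Z_T=m\sum_{t\le T}(p_t-\delta)(Y_t-\tfrac12).
\]
For $0<\eta\le1/6$, let $P^\pm$ be the environment in which the $Y_t$ are i.i.d.\ Bernoulli$(\frac12\pm\eta)$. Its gap is $m\eta$. The relative entropy between the two Bernoulli laws is $2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2$ in either direction. The learner's \emph{view} consists of its seeds and observations.

\subsection{Expected protection: parts (i) and (ii)}

\noindent\textbf{Proof idea.} An adversary who punishes every deviation from the baseline makes large deviations very unlikely. The learner needs many samples to rule this adversary out.

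\medskip
We first prove that
\begin{equation}\label{eq:lb}
\frac{m\eta\delta T}\epsilon\ge4e^{64\eta^2\delta T}\quad\Longrightarrow\quad\cR_T\ge\frac{m\eta T}4\ \text{ under }P^- .
\end{equation}
Let $P'$ be the environment that draws $Y_t$ with mean $\frac12+\eta$ if $p_t>\delta$, and with mean $\frac12-\eta$ otherwise. It is non-anticipating, and protection gives $m\eta\,\E'\sum_{t\le T}|p_t-\delta|\le\epsilon$.

Let $\tau$ be the first $t\le T$ with $\sum_{s\le t}[p_s-\delta]_+>\delta T$, and let $\tau=T+1$ if there is none. The event $\mathcal E=\{\tau\le T\}$ is determined by the view before round $\tau$. Markov's inequality gives $P'(\mathcal E)\le\epsilon/(m\eta\delta T)$. We always have $\sum_{t<\tau}p_t\le2\delta T$. By the chain rule, the relative entropy from $P^-$ to $P'$ of this stopped view is at most $32\eta^2\delta T$. Data processing yields
\[
P^-(\mathcal E)\log\frac{m\eta\delta T}\epsilon\le32\eta^2\delta T+\log2 .
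\]
The hypothesis of \eqref{eq:lb} thus implies $P^-(\mathcal E)\le1/2$. Outside $\mathcal E$, we have $\sum_{t\le T}p_t\le2\delta T\le T/2$. Since $\cR_T=m\eta\,\E^-\sum_{t\le T}(1-p_t)$, this proves \eqref{eq:lb}.

For (i), take $\eta=\Delta/m$. Then $\Gamma/256\le\eta^2\delta T_0\le\Gamma/128$. At $T=T_0$, the hypothesis of \eqref{eq:lb} follows from $\Gamma e^\Gamma/256\ge4e^{\Gamma/2}$, which holds for $\Gamma\ge10$. Regret under $P^-$ is nondecreasing in $T$, so (i) follows.

For (ii), take $\eta=\sqrt{\Gamma'/(128\delta T)}\le1/6$. The hypothesis becomes $e^{\Gamma'}\sqrt{\Gamma'/128}\ge4e^{\Gamma'/2}$, which holds for $\Gamma'\ge10$.\qed

\subsection{Pathwise protection: part (iii)}

\noindent\textbf{Proof idea.} As in \citet{ac}, we change the losses within geometrically growing windows. Here the change is randomized so that the learner's view keeps exactly the law it has under $P^+$. The adversary then has order $\log T$ chances to break the protection.

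\medskip
Take $\eta=\Delta/m$ and $\mathsf n=\E^+\sum_{t\le T}p_t$, so that $\cR_T=\Delta\mathsf n$ under $P^+$. It suffices to consider $T\to\infty$ along horizons with $\mathsf n\le\log^2T$. Let $t_k=8^k\lceil\sqrt T\rceil$, and let $J$ be the largest index with $t_J\le T$. Then $J\sim\log T/\log64$. The \emph{windows} are the intervals $(t_{k-1},t_k]$ for $1\le k\le J$.

\paragraph{Step 1: the environment.}
Secretly mark each window, independently, with probability $\psi_0=1/\log J$. During a window, the environment tracks the posterior probability $\psi$ that the window is marked, given the view so far. While $\psi\le1/2$, it draws $Y_t$ with mean
\[
\mu_t=\begin{cases}\frac12-\eta&\text{if the window is marked},\\[2pt] \frac12+\eta+\frac{2\eta\psi}{1-\psi}&\text{otherwise}.\end{cases}
\]
Once $\psi>1/2$, the window is \emph{abandoned}, and $\mu_t=\frac12+\eta$ for the rest of it. Outside the windows, $\mu_t=\frac12+\eta$. This environment is non-anticipating, and $\mu_t\le\frac12+3\eta\le1$.

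Given the view so far, the mean of $Y_t$ is always $\frac12+\eta$. The view therefore has the same law as under $P^+$. Its likelihood is a product of factors that each involve at most one mark. So, given the whole view, the marks are independent, and their probabilities are the final posteriors $\psi^{(1)},\dots,\psi^{(J)}$.

\paragraph{Step 2: some marked window is never abandoned.}
The posterior is a martingale, so each window is abandoned with probability at most $2\psi_0$. Until then, each observation of $Y_t$ multiplies $\psi$ by the likelihood ratio of Bernoulli$(\frac12-\eta)$ to Bernoulli$(\frac12+\eta)$. Hence
\[
\sum_{k\le J}\E\log\frac1{\psi^{(k)}}\le J\log\log J+16\eta^2\mathsf n .
\]
Call window $k$ \emph{bad} if it is abandoned or if $\psi^{(k)}<J^{-1/2}$. This is determined by the view. By Markov's inequality, the expected number of bad windows is at most $32\eta^2\mathsf n/\log J+o(J)$. So more than $J/2$ windows are bad with probability at most $64\eta^2\mathsf n/(J\log J)+o(1)$. Otherwise, given the view, some window that is not bad is marked with probability at least $1-e^{-\sqrt J/2}$. Thus some window is marked and never abandoned with probability at least
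\begin{equation}\label{eq:success}
1-\frac{64\eta^2\mathsf n}{J\log J}-o(1).
\end{equation}

\paragraph{Step 3: such a window breaks the protection.}
If window $k$ is marked and never abandoned, then
\[
\sum_{t\le t_k}(\tfrac12-\mu_t)\ge7\eta t_{k-1}-3\eta t_{k-1}=\eta t_k/2 .
\]
By the Azuma--Hoeffding inequality, $\sum_{t\le t_k}(Y_t-\mu_t)\le\eta t_k/4$ for all $k\le J$, except with probability $Je^{-\eta^2\sqrt T/8}=o(1)$. By Markov's inequality, $\sum_{t\le T}p_t\le T^{1/4}$ with probability $1-o(1)$. On these events,
\[
Z_{t_k}\ge m\big(\delta\eta\sqrt T/4-T^{1/4}/2\big)>\epsilon
\]
for large $T$. Therefore \eqref{eq:success} is at most $\gamma+o(1)$, and
\[
\cR_T=\Delta\mathsf n\ge(1-\gamma-o(1))\,\frac{m^2}{64\Delta}\,J\log J .
\]
Since $64\log64<300$, part (iii) follows.\qed

\end{document}
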